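# Measurement between Interval and Ordinal Scales: Which Scale Types Exist?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A scale of measurement is $M$-point homogeneous if any $M$ weights can be replaced by any other $M$ numbers in the same order. Optimization problems with at most $M$ weights then behave as they do under an ordinal scale. We show that for every $M\ge1$ there is a scale on the positive reals which is $M$-point homogeneous but not $(M+1)$-point homogeneous. It has scale type $(M,\infty)$. Together with the Alper–Narens theorem, this determines all homogeneous scale types $(M,N)$ on the continuum. The scale is a Borel group of real-analytic maps, any two of which agree at only finitely many points. We also characterize the ways in which a scale can sort finite lists of positive rationals into acceptable representations of one another.

**Keywords**: Measurement Theory, Scale Types, Meaningfulness, Optimization

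# 1 Introduction

What an algorithm may legitimately read from its data depends on how the data were measured. If the weights are prices, it may compare their sums. If they only record a preference list, it may do no more than sort them, as the greedy algorithm does. Pekeč [13] studied this link between ordinal data and greedy solutions and asked where its limits are. He also observed that real preference lists carry more than an ordering. The numbers $1<2<5$ may be an acceptable representation of a list while $10^{-10}<1<10^{10}$ is not. He left open how such restrictions should be understood.

In this paper we ask which restrictions of this kind a scale can impose, and how many weights one must inspect to detect them. Under an interval scale, two weights reveal nothing except their order, but three weights reveal a ratio of differences. Suppose that three weights, or a thousand, reveal nothing except their order. Must the same be true for every number of weights?

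This is a form of the classification problem for scale types. A scale is described by its group of **admissible transformations**. It is **$M$-point homogeneous** if any $M$ distinct values can be sent to any other $M$ values in the same order. It is **$N$-point unique** if an admissible transformation is determined by its values at any $N$ points. The largest such $M$ and the smallest such $N$ form the **scale type** $(M,N)$. We write $M=\infty$ if there is no largest $M$, and $N=\infty$ if there is no such $N$.

Narens [12] and Alper [1] proved that a 1-point homogeneous scale on the continuum with finite $N$ has type $(1,1)$, $(1,2)$ or $(2,2)$. This theorem is the standard explanation of why so few kinds of scale are used in science (see [7, Chapter 20] and [8]). It leaves out the case $N=\infty$. The types $(1,\infty)$ and $(\infty,\infty)$ have simple examples. As far as we know, the existence of type $(M,\infty)$ on the continuum was undecided for every finite $M\ge2$.

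The closest earlier results point in opposite directions. On the rationals many more types occur, as Cameron [2] and Macpherson [9] showed, but there only countably many lists have to be matched. On the circle, Giblin and Markovic [4, Theorem 1.1] proved that a 4-transitive group of orientation-preserving homeomorphisms which contains a nonconstant continuous path is $n$-transitive for every $n$.

We show that every type $(M,\infty)$ occurs on the continuum. The examples are Borel, and no well-ordering of the reals is used. Their admissible transformations are analytic, and two of them agree at only finitely many points. Thus the Alper–Narens theorem fails as soon as "at most $N$ points" is weakened to "finitely many points". All of this follows from one theorem: any pattern of relations on a countable set of numbers extends to a Borel pattern on all positive reals in which every finite partial isomorphism extends to an analytic automorphism.

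Several ingredients are borrowed. Small analytic corrections at finitely many points go back to Franklin [3]. Separating continuum many objects through finite approximations is in the spirit of Mycielski [10]. Adding generators as freely as possible is the usual method on the rationals [2]. Horowitz and Shelah [5] replaced a transfinite construction of a permutation group by a Borel one, using generators that encode their own data. Our task is to make such an encoding compatible with continuity and with exact interpolation of *all* finite real data.

Section 2 fixes the terminology. Section 3 contains the construction and the list of scale types. In Section 4 we return to optimization and greedy solutions.

# 2 Formulation of the Problem

Let $\mathbf R_+=(0,\infty)$. A **scale** is a group $G$ of increasing bijections of $\mathbf R_+$. A **list** is a strictly increasing finite sequence of positive numbers, and we identify it with the set of its entries. Two lists are **equivalent** if a member of $G$ sends one to the other. They are then acceptable representations of the same data.

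**Example:** The ratio scale $\{x\mapsto\alpha x:\alpha>0\}$ has type $(1,1)$. The scale $\{x\mapsto \alpha x^\beta:\alpha,\beta>0\}$ is the interval scale after taking logarithms, and has type $(2,2)$. Restricting $\beta$ to integer powers of 2 gives type $(1,2)$. The increasing bijections with $f(2x)=2f(x)$ form a scale of type $(1,\infty)$, that of a threshold structure (compare [11]). The **ordinal scale**, consisting of all increasing bijections, has type $(\infty,\infty)$.

It will be convenient to treat the circle $\mathbf T=\mathbf R/\mathbf Z$ at the same time. Let $\Omega$ be $\mathbf R_+$ or $\mathbf T$. A bijection between finite subsets of $\Omega$ is **order-preserving** if it extends to an orientation-preserving homeomorphism. A group of homeomorphisms is **Borel** if it is a Borel set in the compact-open topology.

A **colored set** is a nonempty finite subset of $\Omega$ together with a positive integer, its color. Maps act on colored sets without changing the color. A **pattern** $\mathcal R$ is a collection of colored sets, in which the same set may occur with several colors. In the presence of the order of $\mathbf R_+$, any countable family of finitary relations can be recorded as a pattern.

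We write $\mathcal R|Y$ for the members of $\mathcal R$ contained in $Y$. A pattern is **Borel** if its members of each color and each size $n$ form a Borel subset of $\Omega^n$. A **partial isomorphism** of $\mathcal R$ is an order-preserving bijection $\varphi:A\to B$ between finite sets which carries $\mathcal R|A$ onto $\mathcal R|B$.

If $G$ preserves $\mathcal R$, then the bijection between two equivalent lists is a partial isomorphism. Our problem is to make the converse true as well, so that order and pattern are exactly what the scale records.

We use one result of descriptive set theory, the **Lusin–Souslin theorem** [6, Corollary 15.2]: an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse.

# 3 Construction of Scales

We first construct a large supply of maps of $\mathbf T$. The admissible ones will be selected afterwards.

A **request** $s$ consists of:

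- a positive integer, called its **level**;
- an infinite sequence of distinct points of $\mathbf T$, with range $Y_s$;
- an order-preserving bijection $\varphi_s:A\to B$ between nonempty finite subsets of $Y_s$.

The requests form a standard Borel space. Each request gives two mutually inverse **letters** $s$ and $s^{-1}$, which have the same level and the same set $Y$. Put $A_s=A$ and $A_{s^{-1}}=B$. For a letter $\sigma$ let $D_\sigma=Y_\sigma\setminus A_\sigma$, enumerated in the order of the given sequence.

Suppose that each request has been assigned a homeomorphism $g_s$, and put $g_{s^{-1}}=g_s^{-1}$. A **path** is a sequence $(x_0;\sigma_1,\ldots,\sigma_\ell)$ with $\ell\ge1$ such that, for $x_i=g_{\sigma_i}(x_{i-1})$,

$$x_0\in D_{\sigma_1},\qquad \sigma_{i+1}\ne\sigma_i^{-1}\ \text{ and }\ x_i\notin Y_{\sigma_{i+1}}\quad(1\le i<\ell).\tag{1}$$

Its **end** is $x_\ell$. The next proposition says that the maps can be chosen so that the end determines the whole path.

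**Proposition 1** *Let $X\subset\mathbf T$ be countable. There is a Borel assignment $s\mapsto g_s$ of orientation-preserving analytic diffeomorphisms of $\mathbf T$ such that $g_s$ extends $\varphi_s$, different paths have different ends, and no end lies in $X$.*

**Proof:** Consider the Banach space of real-valued functions $f(x)=\sum_j c_je^{2\pi ijx}$ with finite norm
$$\|f\|=2\pi\sum_j|c_j|2^{|j|}.$$
These functions are analytic, and $|f|,|f'|\le\|f\|$. All our maps will have the form $x\mapsto x+f(x)$, and the size of a change to a map is measured in this norm. For a finite set $U\subset \mathbf T$ and $u\notin U$, let
$$L_{u,U}(x)=\prod_{v\in U}\frac{\sin^2\pi(x-v)}{\sin^2\pi(u-v)}.$$
This function equals 1 at $u$ and vanishes on $U$. Its norm is bounded in terms of $|U|$ and a lower bound on the distance from $u$ to $U$.

*Initial maps.* Each $\varphi_s$ extends to a $C^1$ diffeomorphism. Approximate this in $C^1$ by $x+f(x)$, where $f$ is a trigonometric polynomial with rational coefficients. Correct the error at each $u\in A_s$, represented in $(-\frac12,\frac12]$, by adding a multiple of $L_{u,A_s\setminus\{u\}}$. If the approximation is close enough, the corrected map has positive derivative.

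Use the first $f$ in a fixed enumeration for which the corrected map has positive derivative. This gives a Borel family of analytic diffeomorphisms $g_s^0$ extending $\varphi_s$. Let $\delta_s=\min (g_s^0)'$, so that $0<\delta_s\le1$.

*Stages.* We modify the maps in stages $t=1,2,\ldots$, with one stage for each pair $(k,m)$ of positive integers. In stage $(k,m)$, the **guards** of a letter $\sigma$ are the points of $A_\sigma$ and the first $k$ points of $D_\sigma$. A request and its letters are **active** if $1/m\le(g_s^0)'\le m$ and, for each of the two letters, the guards are pairwise at least $1/m$ apart. An active letter has at most $m$ guards. For fixed $k$, every request is active for all large $m$.

Stage $t$ changes only the maps of active requests. It changes each by at most $\varepsilon_t$, where
$$\varepsilon_t\le 2^{-t-1}/m,\qquad \varepsilon_{t+1}\le\varepsilon_t/2 .$$
The total change of $g_s^0$ over all stages is therefore at most $\delta_s/2$. Hence the maps converge to a Borel family of analytic diffeomorphisms $g_s$. If $s$ is active in stage $(k,m)$, then all versions of its map, and their inverses, are $2m$-Lipschitz.

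Fix a Borel injection of the requests into $\{0,1\}^{\mathbf N}$. In stage $(k,m)$, the **label** of the letter $s^{\pm1}$ consists of the sign and the first $k$ digits assigned to $s$. Reversing the sign in a label $\lambda$ gives the label $\lambda^{-1}$.

We write $h_\sigma$ for the current maps. During a stage, each active letter has a finite set of **pinned** points, at which its map may no longer be changed in that stage. At the start of the stage this set is $A_\sigma$. Whenever $u$ is pinned for $\sigma$, the point $h_\sigma(u)$ is pinned for $\sigma^{-1}$.

*One move.* Let $\Sigma$ be a Borel set of active letters with a common label. Let $u_\sigma$ be a point depending in a Borel way on $\sigma\in\Sigma$. Assume:

> $(*)$ For some $\rho>0$ and all $\sigma\in\Sigma$, the point $u_\sigma$ is at distance at least $\rho$ from the pinned points of $\sigma$.

We claim that an arbitrarily small Borel change, respecting all pinned points, achieves the following:

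1. All the values $h_\sigma(u_\sigma)$ lie in a single finite set $E$, disjoint from any prescribed countable set.
2. The distance from $h_\sigma(u_\sigma)$ to the guards of $\sigma^{-1}$ is bounded below by a positive constant independent of $\sigma$.

To see this, take $0<\theta<\rho/(4m)$. Choose a finite set $E$ which avoids the prescribed set and meets every open arc of length $\theta/(m+1)$. The guards of $\sigma^{-1}$ cut the arc of radius $\theta$ about $h_\sigma(u_\sigma)$ into at most $m+1$ pieces. The middle half of a longest piece meets $E$. So we can let $v_\sigma$ be the first point of $E$ which lies within $\theta$ of $h_\sigma(u_\sigma)$ and at least $\theta/(2m+2)$ from those guards.

If $\sigma=s$, we want $h_s(u_\sigma)=v_\sigma$. If $\sigma=s^{-1}$, we want $h_s(v_\sigma)=u_\sigma$. In either case we must change $h_s$ by at most $2m\theta$ at one point $u$, whose distance from the set $U$ of pinned points of $s$ is at least $\rho/(4m)$. We do so by adding a multiple of $L_{u,U}$. Since $|U|$ is at most $m$ plus the number of earlier moves in this stage, the change has norm $O(\theta)$ uniformly in $\sigma$. This proves the claim.

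The move ends by pinning $u_\sigma$ for $\sigma$. In the $q$th move of stage $t$ we keep the change below $2^{-q}\varepsilon_t$, and we choose $E$ disjoint from $X$ and from all earlier sets $E$ of that stage.

*One stage.* A **tag** is a sequence $\tau=(j;\lambda_1,\ldots,\lambda_\ell)$, where $1\le j,\ell\le k$ and the $\lambda_i$ are labels with $\lambda_{i+1}\ne\lambda_i^{-1}$. There are finitely many tags. We process them in order of length and construct pairwise disjoint finite sets $E_\tau$.

For $\tau=(j;\lambda)$, make one move on all active letters with label $\lambda$, taking for $u_\sigma$ the $j$th point of $D_\sigma$. Call the resulting set $E_\tau$. At this time a pinned point of $\sigma$ is either another guard of $\sigma$ or a value produced by a move on $\sigma^{-1}$. So $(*)$ follows from activity and from property 2 of the finitely many earlier moves.

Now let $\tau$ consist of a shorter tag $\tau'$ followed by $\lambda$. For each $r\in E_{\tau'}$ in turn, make a move with $u_\sigma=r$. The move is made on those active letters with label $\lambda$ whose guards are all at least $1/m$ from $r$. Let $E_\tau$ be the union of the resulting sets.

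We must check $(*)$ for this move. A pinned point of $\sigma$ which is not a guard lies in the finite union of the sets constructed so far, so it is enough to show that it differs from $r$. If it was the argument of an earlier move on $\sigma$, this holds because $r$ is used only once with the label $\lambda$. Otherwise it was produced by a move on $\sigma^{-1}$. It then belongs to a set whose tag ends in $\lambda^{-1}$, and $\tau'$ does not end in $\lambda^{-1}$.

The stage ends after finitely many moves. By induction on $\ell$, the resulting maps have the following property.

> $(**)$ Let $\sigma_1,\ldots,\sigma_\ell$ be active letters whose labels, together with $j$, form a tag $\tau$. Let $y_0$ be the $j$th point of $D_{\sigma_1}$, and let $y_i=h_{\sigma_i}(y_{i-1})$. If $y_i$ is at least $1/m$ from the guards of $\sigma_{i+1}$ for $1\le i<\ell$, then $y_\ell\in E_\tau$.

Let $\mu>0$ be the least distance between distinct points of the finite set consisting of $\bigcup_\tau E_\tau$ and the first $k$ points of $X$. We require of the next stage that
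$$2\varepsilon_{t+1}\,k(2m)^k<\min(1/m,\ \mu/2).\tag{2}$$

*The limit.* Take two different paths for the limit maps, and a point of $X$. Choose $k$ so large that:

- both paths have length at most $k$ and start among the first $k$ points of their sets $D_{\sigma_1}$;
- different requests occurring in the paths differ in their first $k$ digits;
- the given point is among the first $k$ points of $X$.

The two paths then have different tags. Next choose $m$ so large that all their letters are active, and each intermediate point $x_i$ is at least $2/m$ from the guards of $\sigma_{i+1}$. This is possible by (1).

Let $t$ be the stage $(k,m)$, and let $h_\sigma$ be the maps at the end of that stage. For active $\sigma$, the maps $g_\sigma$ and $h_\sigma$ differ by at most $2m\cdot2\varepsilon_{t+1}$ at every point. Follow either path from $y_0=x_0$ using the maps $h_\sigma$. The Lipschitz bound and (2) show that each $y_i$ is at distance less than $\min(1/m,\mu/2)$ from $x_i$. Thus $(**)$ applies.

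The two true ends are therefore at distance less than $\mu/2$ from points of two different sets $E_\tau$. Hence they differ from each other and from the given point of $X$. ∎

We can now prove the main result.

**Theorem 2** *Let $\Omega$ be $\mathbf R_+$ or $\mathbf T$, and let $\mathcal R_0$ be a pattern on a countable set $X\subset\Omega$. There is a Borel group $G$ of orientation-preserving analytic diffeomorphisms of $\Omega$ such that, for the pattern $\mathcal R=\{g(Z):g\in G,\ Z\in\mathcal R_0\}$:*

1. *$\mathcal R$ is Borel and $\mathcal R|X=\mathcal R_0$.*
2. *A bijection between finite subsets of $\Omega$ extends to a member of $G$ if and only if it is a partial isomorphism of $\mathcal R$.*
3. *Two different members of $G$ agree at only finitely many points.*

**Proof:** First let $\Omega=\mathbf T$. We may enlarge $X$ so that it is infinite. Take the maps of Proposition 1. Define the **level** of an end to be the largest level of a letter in its unique path. All other points, including those of $X$, have level 0. Let $V_n$ be the set of points of level at most $n$. We first note that
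$$\text{if $\sigma$ has level at most $n$ and } Y_\sigma\subset V_n,\text{ then } g_\sigma(V_n)=V_n.\tag{3}$$

Indeed, suppose that $y=g_\sigma(x)\notin V_n$. Then $y\notin Y_\sigma$, and the path of $y$ contains a letter of level greater than $n$. If its last letter is $\sigma$, delete that letter. Otherwise append $\sigma^{-1}$. In both cases we obtain a path which ends at $x$ and still contains a letter of level greater than $n$, so $x\notin V_n$. The same argument applies to $\sigma^{-1}$, and (3) follows.

*Selection of the maps.* By induction on the level, we will **approve** certain requests and attach to each point $y$ a countable family $\mathcal Z(y)$ of colored sets containing $y$. We then put
$$\mathcal R=\mathcal R_0\cup\bigcup_y\mathcal Z(y),\tag{4}$$
and show that this is the pattern in the statement. Since every member of $\mathcal Z(y)$ contains $y$, the restriction $\mathcal R|Y$ is known once $\mathcal Z(y)$ is known for all $y\in Y$. Call $Y$ **saturated** if it contains $X$ and contains every set in $\mathcal Z(y)$ for every $y\in Y$.

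For $y\in V_0$ put $\mathcal Z(y)=\emptyset$. Suppose $\mathcal Z$ is defined on $V_{n-1}$. Approve a request $s$ of level $n$, and both of its letters, if
$$Y_s\subset V_{n-1},\qquad Y_s\text{ is saturated},\qquad \varphi_s\text{ is a partial isomorphism of }\mathcal R|Y_s.\tag{5}$$
Next let $y$ have level $n$ and path $(x_0;\sigma_1,\ldots,\sigma_\ell)$. If all these letters are approved, put
$$\mathcal Z(y)=\{g_{\sigma_\ell}\cdots g_{\sigma_1}(Z_0):\ Z_0\in\mathcal R|Y_{\sigma_1},\ x_0\in Z_0\}.\tag{6}$$
Otherwise put $\mathcal Z(y)=\emptyset$. This completes the induction. Let $G$ be the group generated by the maps of the approved requests.

*$G$ preserves $\mathcal R$.* Let $\sigma$ be approved and let $Z\in\mathcal R$.

Suppose first that $Z\subset Y_\sigma$. If $Z\subset A_\sigma$, then $g_\sigma(Z)\in\mathcal R$ by (5). If not, choose $x_0\in Z\setminus A_\sigma$. Then $(x_0;\sigma)$ is a path, and $g_\sigma(Z)\in\mathcal Z(g_\sigma(x_0))$.

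Suppose now that $Z\not\subset Y_\sigma$. Since $Y_\sigma$ is saturated, $Z\in\mathcal Z(y)$ for some $y\notin Y_\sigma$. Write $Z$ as in (6). If $\sigma\ne\sigma_\ell^{-1}$, appending $\sigma$ to the path of $y$ gives a path, and $g_\sigma(Z)\in\mathcal Z(g_\sigma(y))$. If $\sigma=\sigma_\ell^{-1}$, then $g_\sigma(Z)$ lies in $\mathcal Z(x_{\ell-1})$ when $\ell\ge2$, and equals $Z_0$ when $\ell=1$.

In every case $g_\sigma(Z)\in\mathcal R$. Conversely, (6) and induction on the level show that each member of $\mathcal R$ is an image under $G$ of a member of $\mathcal R_0$. So (4) is the pattern in the statement. Since no end lies in $X$, we have $\mathcal R|X=\mathcal R_0$.

*Partial isomorphisms extend.* Let $\varphi:A\to B$ be a partial isomorphism with $A\neq\emptyset$. Choose $n$ with $A\cup B\subset V_n$. By (3) and (6), the set $V_n$ is saturated. The smallest saturated set $Y$ containing $A\cup B$ is therefore contained in $V_n$. It is countably infinite, because each $\mathcal Z(y)$ is countable. The request consisting of the level $n+1$, an enumeration of $Y$, and $\varphi$ is approved, and its map extends $\varphi$. The other direction of statement 2 holds because $G$ preserves $\mathcal R$.

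*Borel properties.* The paths form a standard Borel space, and the map sending a path to its end is Borel and injective. By the Lusin–Souslin theorem, the ends form a Borel set and the path is a Borel function of its end. In particular each $V_n$ is Borel.

We see by induction on $n$ that approval at level $n$ and the relation "$y\in V_n$ and $Z\in\mathcal Z(y)$" are Borel. Indeed, by (6) the candidates for membership in $\mathcal Z(y)$ are the images of the colored finite subsets of $Y_{\sigma_1}$, and these are enumerated by Borel functions of $y$. Thus (5) and (6) involve only countable quantifiers over conditions already known to be Borel. Membership of $Z$ in (4) involves only the finitely many $y\in Z$, so $\mathcal R$ is Borel.

Next consider a nonempty reduced word $\sigma_1,\ldots,\sigma_\ell$ in approved letters. Let $n$ be its largest level, and let $\sigma_j$ be its first letter of that level. Choose $x_0\in D_{\sigma_j}\subset V_{n-1}$. Then $(x_0;\sigma_j,\ldots,\sigma_\ell)$ is a path, because each successive point has level $n$ and so avoids the set $Y$ of the next letter. By (3), there is $x\in V_{n-1}$ with $g_{\sigma_{j-1}}\cdots g_{\sigma_1}(x)=x_0$. The whole word sends $x$ to a point of level $n$, so it is not the identity. Hence different reduced words give different maps, and $G$ is Borel by the Lusin–Souslin theorem.

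Statement 3 holds because the maps are analytic and $\mathbf T$ is compact and connected.

*The case $\Omega=\mathbf R_+$.* Identify $\mathbf R_+$ with $\mathbf T\setminus\{0\}$ by $x\mapsto x/(1+x)$, and add 0 to $X$. Repeat the construction, approving only requests for which, in addition, $0\in A_s$ and $\varphi_s(0)=0$. Then $G$ fixes 0, so no member of $\mathcal R$ contains 0. A partial isomorphism between subsets of $\mathbf R_+$ therefore remains one when we add $0\mapsto0$, and it extends as before. The rest of the proof is unchanged. ∎

**Corollary 3** *For every integer $M\ge1$ there is a Borel scale $G_M$ of type $(M,\infty)$ whose members are analytic and pairwise agree at only finitely many points. Under $G_M$ the lists of length $n$ fall into exactly $2^{\binom n{M+1}}$ equivalence classes. There is also a single Borel $(M+1)$-ary relation $\mathcal R_M$ such that the full automorphism group of $(\mathbf R_+,<,\mathcal R_M)$ has type $(M,\infty)$.*

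*Consequently, a pair $(M,N)$ with $1\le M\le\infty$ is the type of a scale if and only if it is $(1,1)$, $(1,2)$ or $(2,2)$, or $N=\infty$.*

**Proof:** Let $X$ be the positive rationals, and use one color. Form $\mathcal R_0$ by placing a copy of every finite ordered $(M+1)$-uniform hypergraph on its own block of consecutive positive integers. Let $G_M$ and $\mathcal R_M$ be given by Theorem 2.

All members of $\mathcal R_M$ have size $M+1$. Two lists are equivalent exactly when they carry the same ordered hypergraph, and every such hypergraph occurs. This gives the number of classes. In particular there is one class for $n=M$ and there are two for $n=M+1$.

Every increasing bijection between finite sets of non-integer rationals is a partial isomorphism. Hence, for every $N$, some member of $G_M$ fixes $N$ points and moves another. So $G_M$ has type $(M,\infty)$. The full automorphism group contains $G_M$ and preserves $\mathcal R_M$, so it has the same type.

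The last statement now follows from the Alper–Narens theorem quoted in Section 1 and the example in Section 2. ∎

We turn to the question of which representations of a preference list can be declared acceptable. Let $\sim$ be an equivalence relation on the lists from a set $X$, relating only lists of equal length. Call it **hereditary** if related lists remain related when the same positions are deleted from both.

**Corollary 4** *Let $X\subset\mathbf R_+$ be countable and let $M\ge0$ be an integer. Suppose that any two lists from $X$ of the same length at most $M$ are related by $\sim$. Then the following are equivalent:*

1. *The relation $\sim$ is hereditary.*
2. *There is an $M$-point homogeneous scale under which two lists from $X$ are equivalent exactly when they are related by $\sim$.*

*The scale can be taken to be a Borel group of analytic maps. For $M=0$, homogeneity imposes no condition.*

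**Proof:** Equivalence under a scale is clearly hereditary. Conversely, color each subset of $X$ of finite size greater than $M$ by its $\sim$-class, and apply Theorem 2. By heredity, the increasing bijection between two lists from $X$ is a partial isomorphism exactly when the lists are related. No member of $\mathcal R$ has size at most $M$, so the scale is $M$-point homogeneous. ∎

**Example:** Call a triple *moderate* if its largest entry is at most 100 times its smallest. Relate two rational lists of equal length when their moderate triples occupy the same positions. By Corollary 4, this relation comes from a 2-point homogeneous scale. On that scale $1<2<5$ and $3<4<90$ represent the same data, while $10^{-10}<1<10^{10}$ does not.

On the circle, a group is **$M$-transitive** if it realizes every order-preserving bijection between $M$-element sets. The next corollary shows that the continuous path in the result of Giblin and Markovic quoted in Section 1 cannot be omitted, even for Borel groups of analytic maps.

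**Corollary 5** *For every integer $M\ge1$ there is a Borel group of orientation-preserving analytic diffeomorphisms of the circle which is $M$-transitive but not $(M+1)$-transitive.*

**Proof:** Apply Theorem 2 to a countably infinite $X\subset\mathbf T$ and a pattern consisting of a single set of size $M+1$. ∎

# 4 Optimization

Following [13], consider the problem
$$\min_{\mathbf x\in F}P(\mathbf x;\mathbf w),\tag{7}$$
where $\mathbf w\in\mathbf R_+^n$ is measured on a scale $G$. A **meaningful optimal solution** is one which is optimal for $f(\mathbf w)$ for every $f\in G$. A **rule** is any map from weight vectors to $F$, such as the greedy algorithm together with a way of resolving its choices. A rule is **meaningful** if it gives the same output for $\mathbf w$ and $f(\mathbf w)$, for all $\mathbf w$ and all $f\in G$.

**Corollary 6** *Let the weights be measured on the scale $G_M$.*

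1. *A rule is meaningful if and only if its output is determined by the ordering of the weights, including ties, and by which sets of $M+1$ weights belong to $\mathcal R_M$.*
2. *If $\mathbf w$ has at most $M$ distinct entries, or if $P$ is continuous in $\mathbf w$, then (7) has the same meaningful optimal solutions as under the ordinal scale.*
3. *If $F\subset\{0,1\}^n$, $P=\mathbf w^T\mathbf x$ and $w_1>\cdots>w_n$, then every meaningful optimal solution is the greedy solution, that is, the lexicographically smallest member of $F$.*

**Proof:** Statement 1 follows from statement 2 of Theorem 2. The first case of statement 2 is $M$-point homogeneity.

For the second case, let $\mathbf w'$ have the same ordering as $\mathbf w$. Enclose the distinct entries of each vector in short disjoint closed intervals with non-integer rational endpoints. Some $f\in G_M$ sends the first set of endpoints to the second. Hence $\mathbf w'$ is a limit of vectors $f(\mathbf w)$ with $f\in G_M$. By continuity, the inequalities expressing optimality pass to the limit.

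For statement 3, statement 2 shows that a meaningful optimal solution is optimal for the weights $w_i'=2^{-i}$. The lexicographically smallest member of $F$ is the only optimum for these weights. ∎

The bound $M$ in statement 2 is exact, even for penalties which are nondecreasing in the weights.

**Example:** Take lists $\mathbf p\in\mathcal R_M$ and $\mathbf q\notin\mathcal R_M$ of length $M+1$, and let $F=\{\mathbf x,\mathbf z\}$. Let $P(\mathbf x;\mathbf w)$ be the indicator of $\mathbf w\ge\mathbf q$, coordinatewise. Let $P(\mathbf z;\mathbf w)$ be the indicator of "$\mathbf w\ge\mathbf q$ and $\mathbf w\ne\mathbf q$". Then $\mathbf x$ is optimal for every $\mathbf w$ except $\mathbf q$. For the data $\mathbf p$, it is a meaningful optimal solution under $G_M$ but not under the ordinal scale.

# 5 Closing Remarks

Corollaries 3 and 6 mark a limit to the correspondence between greedy algorithms and ordinal scales. A scale may agree with the ordinal scale on all problems up to any given size, and on all continuous problems of every size. It then forces greedy solutions in linear 0-1 problems with distinct weights. Yet it may still carry information beyond the ordering, which a Borel rule can meaningfully use.

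Our results have limitations. We have determined the possible pairs $(M,N)$, not all scales up to a change of variable. Corollary 4 prescribes acceptability only on a countable set of numbers. Under $G_M$ the acceptable representations of a list are dense among all lists of that length, so these scales do not model restrictions which survive small errors in the data. We also do not claim that every automorphism of $(\mathbf R_+,<,\mathcal R_M)$ is analytic, only that the analytic ones realize every partial isomorphism.

It would be interesting to know how simple a relation defining a scale of type $(M,\infty)$ can be for finite $M\ge2$. In particular, we do not know whether it can be a countable union of closed sets.
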